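# Rewriting synaptic working memory with strong non-specific inputs in an exact neural mass model

Claude

*Autonomous unpublished manuscript*

## Abstract

In synaptic theories of working memory (WM), a signal delivered equally to all item-coding populations serves to read, refresh or clear the memory. We ask whether such a non-specific signal can also edit the memory item by item. We answer this question for the exact neural mass model of Taher, Torcini and Olmi, with any number of identical excitatory populations. We assume that facilitation is at least as slow as depression and that the difference $J$ between self- and cross-coupling is nonzero. The signal may have any amplitude and sign, and it compensates the recurrent input shared by the populations.

We prove that a suitable waveform makes the firing rates report, with small gain and arbitrary relative accuracy, any prescribed continuous function of the facilitation trace. Every such function with values in a fixed interval can be written back into the synapses, to any accuracy, if and only if the heterogeneity $\Delta$ lies below a critical value $\Delta_c$. Up to factors depending only on the baseline utilization, $\Delta_c$ equals $J^2+|J|\tau_m/\tau_d$, where $\tau_m$ and $\tau_d$ are the membrane and depression time constants. Both published multi-item parameter sets lie below this threshold. Finally, if a population has two equilibria for the same input, every assignment of the populations to these equilibria can be approached, provided that populations starting in identical states receive the same assignment.

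## Author summary

A brief stimulus that carries no information about the items held in working memory can reveal which items are there. Changing one particular item would seem to require a stimulus aimed at the neurons that code for it. We show that this is not so in an exact population model of spiking neurons with short-term plasticity. A strong signal shared by all populations can single out an item by the trace it has left in its synapses. If the neurons are not too heterogeneous, the signal can then raise or lower that trace within a certain range. The signals we construct are idealized, so the results describe what the architecture permits in principle.

## Introduction

According to the synaptic theory of WM, an item is held in the facilitated recurrent synapses of the population that codes for it [1]. The trace can be recovered by a non-specific read-out: all populations receive the same pulse, and the facilitated one responds. Reactivation of latent memories by uninformative stimuli has been observed in humans [2,3].

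Taher, Torcini and Olmi [4] formulated this theory in a neural mass model. It combines the exact reduction of quadratic integrate-and-fire networks [5] with population-level short-term plasticity [6]. In their simulations, non-specific signals reactivate the memory, refresh it or clear it. To load an item, or to replace one item by another, they stimulate a chosen population. They conclude by noting that the model still lacks a mechanism of volitional control.

This raises the question of how much control non-specific signals can exert by themselves. One limit is evident: two identical populations in the same state can never be separated. One might expect further limits, for instance that a common signal can only favour the strongest trace.

Earlier studies exhibit particular operations. Oscillatory inputs can gate, recall or clear a memory according to their frequency [7,8], and a change of background drive can replay items in the order set by a synaptic gradient [9]. In control theory, a common input is known to steer finitely many phase neurons with distinct frequencies [10]. Ensembles of points can be controlled in suitable systems without drift [11], and optimal common stimuli have been computed for theta neurons [12]. These results do not cover identical populations with dissipative dynamics and plastic synapses. To our knowledge, the range of operations available in that setting has not been studied.

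Our proofs use three established ideas. A common input acts on these neurons by Möbius transformations [13]. The natural metric on the reduced state is hyperbolic [14]. Limits of strong, brief inputs can be treated as additional controls [15]. The main new step is an approximation mechanism. During a burst, depression generates a complete family of functions of the facilitation trace, and the collective spike phase attaches signs to them.

The paper is organised as follows. We first show that any continuous function of the trace can be read out. We then identify the threshold below which it can be written back, and determine how the threshold scales. Lastly, we characterise which stationary memory states with two activity levels can be reached. All proofs are given in Methods.

## Results

We consider the multi-item architecture of [4], with $N$ identical excitatory populations and one inhibitory pool. Time is measured in units of the excitatory membrane time constant $\tau_m$. Population $k$ has firing rate $r_k$, mean potential $v_k$, available resources $x_k$ and utilization factor $u_k$. We call $u_k$ its *trace*. The equations are

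$$
\begin{aligned}
\dot r_k&=\frac{\Delta}{\pi}+2r_kv_k, &
\dot v_k&=v_k^2-\pi^2r_k^2+Q(t)+Ju_kx_kr_k,\\
\dot x_k&=\frac{1-x_k}{\tau_d}-u_kx_kr_k, &
\dot u_k&=\frac{U_0-u_k}{\tau_f}+U_0(1-u_k)r_k .
\end{aligned}\tag{1}
$$

Here $\Delta$ is the half-width of the Lorentzian distribution of excitabilities, and $J=J_{ee}^{(s)}-J_{ee}^{(c)}$ is the self-coupling minus the cross-coupling. The input shared by the excitatory populations is

$$
Q=H^{(e)}+I_B+I_S(t)+J_{ei}r_0+J_{ee}^{(c)}\sum_{l=1}^N u_lx_lr_l .\tag{2}
$$

In (2), $H^{(e)}$ is the median excitability, $I_B$ the background current and $I_S$ the non-specific stimulus. The inhibitory variables $(r_0,v_0)$ obey equations of the same form as $(r_k,v_k)$, with their own parameters and static synapses. They are driven by $I_B+J_{ie}\sum_l r_l$. Throughout the paper we assume

$$
\Delta>0,\qquad J\ne0,\qquad 0<U_0<1,\qquad \tau_f\ge\tau_d>0 .
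$$

Put $z=v+i\pi r$ and $\sigma=(x,u)$. The state $X=(z,x,u)$ of a population lies in $M=\mathbb H\times\Sigma$, where $\mathbb H$ is the upper half-plane and $\Sigma=[0,1]\times[U_0,1]$.

A *protocol* is a bounded, piecewise continuous real function $Q$ on a finite time interval. No bound on its amplitude is fixed in advance. It defines a map $\Phi:M\to M$ from initial to final states, and this map is the same for every population.

Every protocol is realised by a non-specific stimulus, obtained by solving (2) for $I_S$. For a known initial state, $I_S$ can be computed beforehand. Otherwise it can be generated from the two pooled signals $r_0$ and $\sum_l u_lx_lr_l$, neither of which identifies an item.

### Reading an arbitrary function of the trace

**Theorem 1.** *Let $h:[U_0,1]\to\mathbb R$ be continuous, $K\subset M$ compact and $\eta>0$. There are a gain $\varepsilon>0$ and a protocol such that, for every initial state $(z,x,u)\in K$, the final rate satisfies*

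$$
\left|r_{\rm final}-\frac1\pi-\varepsilon h(u)\right|\le\eta\varepsilon .
$$

The read-out can therefore favour the weakest trace, or the traces in a chosen window. The same protocol works for any number of populations with states in $K$. It consists of a fast burst interrupted by short pauses, whose positions and durations encode $h$.

### Rewriting the traces

The gain in Theorem 1 may be very small. Whether the response can be raised to a fixed size depends on the heterogeneity.

**Theorem 2.** *There is a number $\Delta_c\in(0,\infty)$, depending only on $J,U_0,\tau_d,\tau_f$, with the following properties.*

*(a) Let $\Delta<\Delta_c$. There are a nondegenerate closed interval $\mathcal I\subset[U_0,1]$ and a continuous arc $\Gamma:\mathcal I\to M$, where $\Gamma(c)$ has trace $c$, such that the following holds. For every continuous $h:[U_0,1]\to\mathcal I$, compact $K\subset M$ and $\eta>0$, some protocol satisfies*

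$$
|\Phi(X)-\Gamma(h(u))|<\eta\qquad\text{for all }X=(z,x,u)\in K .
$$

*(b) Let $\Delta\ge\Delta_c$. For every $\eta>0$ there are two states with different traces whose traces stay within $\eta$ of each other under every protocol. In particular, no interval as in (a) exists.*

The interval $\mathcal I$ does not depend on $h$, on the accuracy or on $N$. Below threshold, any number of distinct traces can thus be replaced, to any accuracy, by independently chosen values in $\mathcal I$.

**Corollary.** *Let $\Delta<\Delta_c$ and $m\ge2$. There are compact sets $K_1,\dots,K_m\subset M$, with nonempty interiors and disjoint ranges of $u$, such that every map $T:\{1,\dots,m\}\to\{1,\dots,m\}$ is implemented by a protocol with $\Phi(K_j)\subset\operatorname{int}K_{T(j)}$ for all $j$.*

For example, repeating the protocol of a cyclic permutation makes $m$ populations take turns at holding the strongest trace at the end of each period. This continues indefinitely, for an open set of initial states.

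### The critical heterogeneity

**Theorem 3.** *There is a constant $c(U_0)>0$ such that*

$$
\max\left\{c(U_0)J^2,\ \frac{|J|}{9\tau_d}\right\}\le\Delta_c\le\Delta_+:=\frac{8J^2}{\pi}+\frac{16|J|}{U_0\tau_d}.\tag{3}
$$

*If $J>0$, then also $\Delta_c>J/(5\tau_d)$.*

*If $\Delta>\Delta_+$, consider two populations driven for all $t\ge0$ by the same locally bounded, piecewise continuous $Q$. If one of them has a bounded firing rate, then $\sigma_1-\sigma_2\to0$ and the hyperbolic distance between $z_1$ and $z_2$ tends to zero.*

In physical units, $\Delta_c$ is therefore comparable to $J^2+|J|\tau_m/\tau_d$, uniformly in $\tau_f\ge\tau_d$. The last assertion also applies to the undriven network. Above $\Delta_+$, no choice of shared inhibition, background current or refreshing signal can maintain an item indefinitely at bounded rates.

Both multi-item networks of [4] have $\Delta=0.1$ and $\tau_d=200/15$. The two-item network has $J=30\sqrt{0.4}$, which gives $\Delta_c>0.28$. The seven-item network has $J=154-74/7$, which gives $\Delta_c>2.1$. Theorem 2(a) applies to both.

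### Selecting the persistent items

In a stationary memory state, the loaded and unloaded populations occupy different equilibria of (1) for the same constant $Q$. The next result reaches the full contrast between these equilibria.

**Theorem 4.** *Suppose that (1) has two distinct equilibria $P_-$ and $P_+$ for the same constant $Q$. Then $\Delta<\Delta_c$, and the following hold.*

*(a) Let $A_-,A_+\subset[U_0,1]$ be disjoint closed sets, $K\subset M$ compact and $\eta>0$. Some protocol sends every state of $K$ with $u\in A_\pm$ to within $\eta$ of $P_\pm$.*

*(b) Let $X_1,\dots,X_N$ be initial states and $L\subset\{1,\dots,N\}$. Consider the configuration with the populations of $L$ at $P_+$ and the others at $P_-$. Protocols can approach it arbitrarily closely if and only if $X_k\ne X_l$ whenever $k\in L$ and $l\notin L$.*

*(c) If $I_B$ may also vary during the protocol, the inhibitory population can simultaneously be brought to any prescribed state. Consequently, if the configuration in (b) is the excitatory part of an asymptotically stable equilibrium of the network, and the condition in (b) holds, the network can be left in the basin of that equilibrium.*

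In the persistent regime of the two-item network, the switch from item one to item two was obtained in [4] by stimulating population two. By Theorem 4, a switch between two such stable states can also be made with signals that treat both populations identically.

## Discussion

We have determined when a non-specific input can perform arbitrary operations on the facilitation traces of the model in [4]. Reading with small gain is always possible. Rewriting over a fixed range is possible exactly below $\Delta_c$. For stationary memories with two activity levels, equality of initial states is the only obstruction.

The mechanism assigns a role to each ingredient of the model. Facilitation provides the address of an item. Depression converts it into exponential functions of the trace, with exponents set by the number of spikes emitted. The rotation of rate and voltage perturbations then gives these functions either sign. That rotation is absent from the heuristic rate model examined in [4], so our construction does not transfer to it. The two terms of the threshold correspond to two ways of amplifying: sustained fast firing gives $|J|/\tau_d$, while bursts separated by recovery periods give $J^2$.

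The corollary does not conflict with the capacity estimates of [4,16], which concern self-sustained bursting. It shows that, under unrestricted common drive, there is no bound on the number of traces that can be kept distinct.

The results have several limits. Our protocols use rates far above the physiological range, and we give no bounds on their duration or on the precision they require. We do not treat finite networks, or neuron-specific plasticity, for which (1) is only an approximation [17]. The length of $\mathcal I$ is not estimated, and the constants in (3) are not optimised. Multi-item bursting states are allowed as initial states, but we have not shown that they can be reached as targets. The natural next question is which operations survive a bound on the input amplitude.

## Methods

### Elementary operations

Equation (1) gives $\dot z=z^2+Q+i\Delta+Juxr$. The part of $\dot\sigma$ proportional to $r$ is $rB(\sigma)$, where

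$$
B(x,u)=\bigl(-ux,\ U_0(1-u)\bigr).
$$

The flow of $B$, parametrised by the spike count $n=\int r\,dt$, is

$$
u(n)=1-(1-u)e^{-U_0n},\qquad
x(n)=x\exp\left[-n+\frac{(1-u)(1-e^{-U_0n})}{U_0}\right].\tag{4}
$$

Solutions exist for all positive times. Indeed, $\Sigma$ is forward invariant, and $E=(1+|z|^2)/\operatorname{Im}z$ has compact sublevel sets in $\mathbb H$ and satisfies

$$
\dot E\le(|Q-1|+|J|/\pi)E+\Delta .
$$

The same argument applies to the inhibitory population.

Let $\mathcal P$ be the set of maps $M\to M$ that are locally uniform limits of protocol maps. It is closed under composition and under locally uniform limits. It therefore suffices to construct the required maps in $\mathcal P$. By *free evolution* we mean the protocol $Q=0$.

**Lemma 1.** *The following maps belong to $\mathcal P$.*

1. *Affine maps: $(z,\sigma)\mapsto(\lambda z+\beta,\sigma)$, with $\lambda>0$ and $\operatorname{Im}\beta\ge0$.*
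2. *Increased heterogeneity: the map of any protocol with $\Delta$ replaced by a continuous function $D(t)\ge\Delta$.*
3. *Clamps: $z$ is set to a chosen $z_0\in\mathbb H$, and $\sigma$ evolves for a chosen time at the constant rate $\operatorname{Im}z_0/\pi$.*
4. *Pulses $R_s$, $s\ge0$: $z$ follows $dz/ds=z^2+1$, and $\sigma$ follows (4) with $n=n_s(z)=\pi^{-1}\int_0^s\operatorname{Im}z(s')\,ds'$.*
5. *Saturation: $(z,\sigma)\mapsto(z,0,1)$.*

*Proof.* The limits below follow from continuous dependence on parameters after rescaling time.

For real $\beta$, the input $Q=\beta/\varepsilon$ applied for time $\varepsilon\to0$ gives $z\mapsto z+\beta$. Next put $z=w+q$ and $Q=-q^2$, so that

$$
\dot w=2qw+w^2+i\Delta+Juxr .
$$

Over time $s/|q|$, with $q\to\pm\infty$, this gives $w\mapsto e^{\pm2s}w$. The change of variable is itself a real translation, so all dilations belong to $\mathcal P$. Conjugating by a dilation, $z=\lambda w$, gives

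$$
\dot w=\lambda w^2+\frac{Q+i\Delta}{\lambda}+\frac J\pi ux\operatorname{Im}w .\tag{5}
$$

With $Q=0$, duration $\lambda d/\Delta$ and $\lambda\to0$, we obtain $w\mapsto w+id$ for any $d\ge0$. The synapses are unchanged in these limits, which proves 1.

For 2, alternate steps of the protocol of length $\varepsilon$ with translations by $i\varepsilon(D(t)-\Delta)$, and let $\varepsilon\to0$. For 3, the reset $z\mapsto z_0$ is the limit of $\lambda z+z_0$ as $\lambda\to0$. Alternate it with short free evolutions.

For 4, take $Q=\lambda^2$ in (5) for time $s/\lambda$, and let $\lambda\to\infty$. The limiting flow is

$$
z(s)=\frac{z\cos s+\sin s}{\cos s-z\sin s}.
$$

It has period $\pi$, so $R_{m\pi}$ converges to saturation as $m\to\infty$, by (4). ∎

The pulse $R_s$ fixes $z=i$. At this point its derivative in $z$ is $e^{2is}$ and its spike count is $s/\pi$.

We call the states $(z,0,1)$ *saturated*. Pulses and real affine maps preserve this set and generate $PSL_2(\mathbb R)$ on it. Thus every orientation-preserving isometry of the hyperbolic metric $|dz|/\operatorname{Im}z$ can be applied to saturated states.

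Free evolution from a saturated state with rate $r$ gives, for small $t$,

$$
\frac{\partial u(t)}{\partial r}=\frac{U_0(1-U_0)}{2\tau_f}\,t^2+O(t^3)>0 .\tag{6}
$$

**Lemma 2.** *For any finite set of distinct states, some map in $\mathcal P$ gives them distinct traces.*

*Proof.* After a short free evolution the states are still distinct, and all have $x>0$ and $u<1$. If two of them agree in $z$ and $u$, then $\dot z_2-\dot z_1=Jur(x_2-x_1)\ne0$. After a further short evolution, every pair therefore differs in $z$ or in $u$.

Now apply $R_s$, which multiplies $1-u$ by $e^{-U_0n_s(z)}$. Since $n_s(z)=rs+rvs^2+O(s^3)$, distinct values of $z$ have distinct spike counts for all small $s>0$. Hence pairs with equal traces are separated. The other pairs remain separated by continuity. ∎

### Construction of the read-out

**Lemma 3.** *Let $h:[U_0,1]\to\mathbb C$ be continuous and $\eta>0$. For every sufficiently small $\varepsilon>0$, some map in $\mathcal P$ satisfies*

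$$
|z_{\rm final}-i-\varepsilon h(u)|\le\eta\varepsilon\qquad\text{for all }(z,x,u)\in M .
$$

*Proof.* Call a continuous function $G:\Sigma\to\mathbb C$ *readable* if the same assertion holds, for every $\eta$, with initial states $(i,\sigma)$ and with $G(\sigma)$ in place of $h(u)$. Readable functions form a closed set in the uniform norm. Write $y_n(\sigma)=u(n)x(n)$, using (4).

*Step 1: a cone of readable functions.* Choose $0\le n_1<\dots<n_m$, weights $c_j>0$ and an integer $n_*\ge n_m$. Apply the pulse $R_{\pi n_*}$, interrupted at each $s=\pi n_j$ by a free evolution of duration $\varepsilon c_j$. The final $z$ is smooth in $(\varepsilon,\sigma)$ and equals $i$ at $\varepsilon=0$. By the chain rule,

$$
z_{\rm final}=i+\varepsilon\sum_j c_je^{-2\pi in_j}\left(-1+i\Delta+\frac J\pi y_{n_j}(\sigma)\right)+O(\varepsilon^2),
$$

uniformly on $\Sigma$. A real affine map within $O(\varepsilon)$ of the identity removes the first-order term that is independent of $\sigma$. It changes the other term by $O(\varepsilon^2)$. Hence every element of the closed convex cone $\mathcal C$ generated by the functions $Je^{-2\pi in}y_n$, $n\ge0$, is readable.

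*Step 2: $\mathcal C$ contains $xf(u)$ for every continuous complex $f$.* Let $\nu$ be a complex measure on $\Sigma$ with $\operatorname{Re}\int G\,d\nu\ge0$ for all $G\in\mathcal C$. By the Hahn–Banach theorem, it suffices to show that $\int xf(u)\,d\nu=0$.

Put $Y(n)=\int y_n\,d\nu$. Then

$$
\operatorname{Re}\bigl(Je^{-2\pi in}Y(n)\bigr)\ge0\qquad(n\ge0).\tag{7}
$$

By (4), $e^nY(n)$ is an entire function of $e^{-U_0n}$. If this function is not identically zero, its first nonzero Taylor coefficient shows that $Y(n)/|Y(n)|$ converges as $n\to\infty$. This contradicts (7), so $Y\equiv0$.

Since $x(n)=\int_n^\infty y_{n'}\,dn'$, formula (4) now gives

$$
\int x\,e^{\lambda(1-u)}\,d\nu=0\qquad(0\le\lambda<1/U_0).
$$

Thus $\int x(1-u)^k\,d\nu=0$ for every $k\ge0$. The Weierstrass theorem completes the step.

*Step 3: removal of the dependence on $z$ and $x$.* First clamp at $z=i$ for a long time. The resulting $x_1$ is uniformly close to its equilibrium value $x_*>0$. The resulting $u_1$ is an injective affine function of the initial $u$. Choose a continuous $f$ with $f(u_1)=h(u)/x_*$. Then $x_1f(u_1)=h(u)x_1/x_*$ is within $\eta/2$ of $h(u)$ if the clamp is long enough. Read this function with tolerance $\eta/2$, using Steps 1 and 2. ∎

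**Proof of Theorem 1.** Apply Lemma 3 to $i\pi h$ and fix $\varepsilon$. Approximate the resulting map on $K$ by a protocol, and take imaginary parts. ∎

### Linearised dynamics and definition of the threshold

For an infinitesimal change of initial state, with $Q$ fixed, put

$$
\zeta=a+ib=\frac{\delta z}{\operatorname{Im}z},\qquad \gamma=\frac{\Delta}{\pi r}.
$$

Then $|\zeta|$ is the hyperbolic length of $\delta z$, and $b=\delta r/r$. Linearising (1) gives

$$
\begin{aligned}
\dot\zeta&=(2\pi ir-\gamma)\zeta+\frac J\pi\,(uxb+x\,\delta u+u\,\delta x),\\
\dot{\delta x}&=-(\tau_d^{-1}+ur)\,\delta x-xr\,\delta u-uxrb,\\
\dot{\delta u}&=-(\tau_f^{-1}+U_0r)\,\delta u+U_0(1-u)rb .
\end{aligned}\tag{8}
$$

Neither $v$ nor $Q$ appears in (8). Moreover, every smooth positive function $r(t)$ is the rate of some solution: set $v=(\dot r-\Delta/\pi)/(2r)$ and solve for $Q$. We may therefore regard $r$ as the control in (8).

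Call the parameters *amplifying* if some solution of (8), with $\sigma(0)=(0,1)$ and $\delta\sigma(0)=0$, reaches $|\zeta(t)|>|\zeta(0)|$. Equivalently, some protocol increases the hyperbolic distance between the $z$-components of two initially saturated states. Limits of nonexpanding maps are nonexpanding, so maps in $\mathcal P$ may be used in place of protocols in this criterion.

The set of amplifying values of $\Delta$ is open, by continuous dependence. By Lemma 1(2), it contains every positive number smaller than one of its elements. It is therefore an interval $(0,\Delta_c)$, and this defines $\Delta_c$. The next subsection shows that $0<\Delta_c<\infty$.

Write $|\delta\sigma|=|\delta x|+|\delta u|$ and

$$
\theta=\frac{8|J|}{U_0\tau_d\Delta}+\sqrt{\frac{8J^2}{\pi\Delta}} .
$$

**Lemma 4.** *Fix $t>0$. Put $m=\max_{[0,t]}|\zeta|$ and $w(s)=\exp(-\int_s^t\gamma)$. Let $G=1-w(0)$ if $x(0)=0$, and $G=1$ otherwise. Then*

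$$
|\delta\sigma(t)|\le3m+C|\delta\sigma(0)|e^{-t/\tau_f},\tag{9}
$$

$$
|\zeta(t)|\le w(0)|\zeta(0)|+\theta Gm+C|\delta\sigma(0)|\int_0^tw(s)e^{-s/\tau_f}ds,\tag{10}
$$

*where $C$ depends only on $J$ and $U_0$.*

*Proof.* Split $\delta\sigma$ into the solution with $b=0$ and the forced solution with zero initial value. For the first part, $|\delta x|+|\delta u|/U_0$ decays at least at rate $1/\tau_f$, because $x\le1$ and $\tau_f\ge\tau_d$. This accounts for the terms containing $C$.

For the forced part, comparison with

$$
\dot u=-(\tau_f^{-1}+U_0r)u+U_0\tau_f^{-1}+U_0r
$$

gives $|\delta u|\le mu$. Consequently $|\delta x|\le2m\tilde x$, where

$$
\dot{\tilde x}=-(\tau_d^{-1}+ur)\tilde x+urx,\qquad\tilde x(0)=0 .
$$

The sum $S=x+\tilde x$ satisfies $\dot S=(1-S)/\tau_d-ur\tilde x$, so $S\le1$. This proves (9). It also bounds the remaining forcing in the equation for $\zeta$ by $2|J|muS/\pi$.

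Let $V=2x^2+2\tilde x^2\le2$. Since $4(x^2-x\tilde x+\tilde x^2)\ge S^2$,

$$
urS^2\le\frac{4x}{\tau_d}-\dot V\le\frac{4uS}{U_0\tau_d}-\dot V .
$$

As $\dot w=\gamma w$, integration by parts gives $-\int_0^tw\dot V\le2G$. Also $\int_0^tw/r\le\pi G/\Delta$. For $\mathcal A=\int_0^twuS$, the Cauchy–Schwarz inequality and $u\le1$ therefore yield

$$
\mathcal A^2\le\int_0^t\frac wr\,\int_0^twurS^2\le\frac{\pi G}{\Delta}\left(\frac{4\mathcal A}{U_0\tau_d}+2G\right).
$$

Hence $\mathcal A\le G\bigl[4\pi/(U_0\tau_d\Delta)+\sqrt{2\pi/\Delta}\bigr]$, that is, $2|J|\mathcal A/\pi\le\theta G$. Variation of constants gives (10). ∎

### Bounds on the threshold

This subsection proves Theorem 3.

**Upper bound.** Suppose $\Delta\ge\Delta_+$ and put $q=8J^2/(\pi\Delta)$. Then

$$
\theta\le\frac{1-q}{2}+\sqrt q\le1,
$$

and $\theta<1$ if $\Delta>\Delta_+$. For a saturated initial state with $\delta\sigma(0)=0$, apply (10) at a time where $|\zeta|$ attains its running maximum $m$. We obtain $m\le w(0)|\zeta(0)|+(1-w(0))m$, so $m\le|\zeta(0)|$. Thus $\Delta_c\le\Delta_+$.

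**Loss of memory.** Let $\Delta>\Delta_+$, and join the two initial states by a segment in $M$. Since $\theta<1$, (9) and (10) bound the tangent vectors $(\zeta,\delta\sigma)$ uniformly in time and along the segment. Because $b=\delta\log r$, all rates along the image of the segment stay within a bounded factor of the one assumed bounded. Hence $\gamma$ is bounded away from zero.

Applying (10) from an arbitrary initial time $t_0$ now gives

$$
\limsup_{t\to\infty}|\zeta(t)|\le\theta\sup_{t\ge t_0}|\zeta(t)| .
$$

Letting $t_0\to\infty$ shows that $\zeta\to0$. Applying (9) from time $t_0$ then shows that $\delta\sigma\to0$. By dominated convergence, the length of the image of the segment tends to zero.

**Lower bound of order $|J|/\tau_d$.** Use the spike count $n$ as time. Choose

$$
r=\frac1{\varepsilon p(n)},\qquad p(n)=1+c\sin2\omega n,\qquad\omega=2\pi,\quad|c|<1 .
$$

Start from a saturated state with $\zeta=1$ and $\delta\sigma=0$. On any fixed interval of $n$, as $\varepsilon\to0$, both $1-u$ and $\delta u$ are $O(\varepsilon)$, and

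$$
x=\frac{\varepsilon\xi}{\tau_d}+O(\varepsilon^2),\qquad
\delta x=\frac{\varepsilon\chi}{\tau_d}+O(\varepsilon^2),\qquad
\zeta=e^{i\omega n}+O(\varepsilon^2).
$$

Here $\xi'=p-\xi$ and $\chi'=-\chi-\xi\sin\omega n$, with zero initial values. It follows that

$$
\frac{d\log|\zeta|}{dn}=\frac{\varepsilon^2}{\pi}\left[\frac J{\tau_d}(-\chi')\,p\cos\omega n-\Delta p^2\right]+O(\varepsilon^3).\tag{11}
$$

The functions $\xi$ and $\chi$ converge to periodic ones. In that regime, with $\ell=(1+2i\omega)^{-1}$,

$$
\begin{aligned}
\xi\sin\omega n&=\operatorname{Re}\left[\left(-i+\tfrac{c\ell}2\right)e^{i\omega n}-\tfrac{c\ell}2e^{3i\omega n}\right],\\
p\cos\omega n&=\operatorname{Re}\left[\left(1-\tfrac{ic}2\right)e^{i\omega n}-\tfrac{ic}2e^{3i\omega n}\right].
\end{aligned}
$$

To obtain $-\chi'$, multiply the $k$-th harmonic in the first line by $ik\omega/(1+ik\omega)$. The mean of $(-\chi')p\cos\omega n$ is thus

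$$
\mathcal M(c)=\frac{\omega}{2(1+\omega^2)}+\frac{c\,\omega^2}{1+4\omega^2}-\frac{c^2\omega(11\omega^2-1)}{4(1+\omega^2)(1+4\omega^2)(1+9\omega^2)} .
$$

The mean of $p^2$ is $1+c^2/2$. If $J\mathcal M(c)>\Delta\tau_d(1+c^2/2)$, the bracket in (11) has a positive integral over a sufficiently long interval. Fixing that interval and taking $\varepsilon$ small proves amplification.

Finally, $\mathcal M(1)>0.325$ and $\mathcal M(-1)<-0.171$. Taking $c$ close to $\operatorname{sgn}J$ gives $\Delta_c>J/(5\tau_d)$ for $J>0$, and $\Delta_c>|J|/(9\tau_d)$ for $J<0$.

**Lower bound of order $J^2$.** If the parameters are not amplifying, (9) gives $|\delta\sigma(t)|\le3|\zeta(0)|$ for every control, from a saturated state with $\delta\sigma(0)=0$. We shall violate this bound.

By passing to limits we may use piecewise constant rates. We may also use a *rest*, meaning the limit $r\to0$ over a time $\tau_d$. A rest sets $\zeta=0$, leaves $x\ge1-e^{-1}>1/2$, divides $\delta x$ by $e$, and multiplies $\delta u$ by a positive factor.

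Put $r=|J|/p(n)$. In the variable $n$, the equations depend only on $U_0$, on the sign of $J$, and on

$$
\frac{\Delta}{J^2},\qquad\frac1{|J|\tau_d},\qquad\frac1{|J|\tau_f}.\tag{12}
$$

When these three numbers vanish, the equations reduce to

$$
\sigma'=B(\sigma),\qquad
\delta\sigma'=DB(\sigma)\delta\sigma+bB(\sigma),\qquad
\zeta'=2\pi i\zeta\pm\frac p\pi\bigl(uxb+\delta(ux)\bigr).
$$

Take initial data with $x\ge1/2$, $|\delta\sigma|=1$ and $\zeta=0$. For $p=0$, there is an $n_0>0$ at which $\delta(ux)\ne0$. Otherwise $\delta x$ would be constant, and hence zero by (4), which would force $\delta u=0$ as well.

Let $p$ concentrate a mass $\Lambda$ at $n_0$ and tend to zero elsewhere. In the limit, $a$ jumps to $a_0=\pm\Lambda\,\delta(ux)/\pi$, and afterwards $b=a_0\sin2\pi(n-n_0)$. The vector $B(\sigma(n))$ solves the homogeneous variational equation. Thus, at $n_0+1/2$, the impulse has added $(a_0/\pi)B$ to $\delta\sigma$. The $x$-component of $B$ is nonzero. For large $\Lambda$, some positive piecewise constant $p$ therefore gives a final $|\delta x|>2e$.

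This inequality is open in the initial data and in the numbers (12), and the set of initial data is compact. Hence there is $c_0=c_0(U_0)>0$ such that a suitable $p$ exists for all these data whenever the numbers (12) are at most $c_0$. Following it by a rest doubles $|\delta\sigma|$ and restores $x\ge1/2$ and $\zeta=0$.

By (6), a short free evolution and a rest take a saturated state to data with $\delta\sigma\ne0$, $x\ge1/2$ and $\zeta=0$. By linearity, iteration makes $|\delta\sigma|$ arbitrarily large. Since $\tau_f\ge\tau_d$, we conclude that $\Delta_c\ge c_0J^2$ when $|J|\tau_d\ge1/c_0$. Otherwise $\Delta_c\ge|J|/(9\tau_d)\ge c_0J^2/9$. ∎

### Amplification of the read-out

**Proof of Theorem 2(a).** Choose an amplifying protocol, follow it by saturation, and compose with isometries on both sides. This gives a map in $\mathcal P$ that acts on saturated states as $i+w\mapsto i+F(w)$, where $F$ is smooth and

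$$
F(0)=0,\qquad\|DF(0)\|=\mu>1,\qquad DF(0)\,1=\mu .
$$

The isometries are chosen to place the most expanded direction, and its image, along the positive real direction at $i$.

Near zero, $\|DF(w)-DF(0)\|\le C\mu|w|$. Choose $s_0>0$ so small that this holds for $|w|\le2s_0$ and that

$$
\kappa:=\exp\left(\frac{2Cs_0}{\mu-1}\right)-1<1 .
$$

If $|w|\le s_0\mu^{-m}$, induction gives $|F^k(w)|\le2\mu^k|w|$ for $k\le m$. Multiplying the derivatives along the orbit gives

$$
\|DF^m(w)-DF(0)^m\|\le\kappa\mu^m .\tag{13}
$$

In particular, $F^m$ is $2\mu^m$-Lipschitz on this disc.

For real $|s|\le s_0/2$, we have $F(\mu^{-m-1}s)=\mu^{-m}s+O(\mu^{-2m})$. Successive terms of the sequence $F^m(\mu^{-m}s)$ therefore differ by $O(\mu^{-m})$, and the sequence converges uniformly to a function $\varphi(s)$. We have $\varphi(0)=0$, and $\varphi(s)-s$ is $\kappa$-Lipschitz by (13). In particular, $\varphi$ is injective.

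Let $\tilde h:[U_0,1]\to[-s_0/2,s_0/2]$ be continuous. Apply Lemma 3 to $\tilde h$ with $\varepsilon=\mu^{-m}$ and $\eta<s_0/2$, saturate, and apply $F^m$. The read-out error contributes at most $2\eta$ to the final $z$. Letting $m\to\infty$ and then $\eta\to0$ shows that

$$
(z,x,u)\longmapsto\bigl(i+\varphi(\tilde h(u)),0,1\bigr)\quad\text{belongs to }\mathcal P .\tag{14}
$$

Finally apply $R_{\pi/4}$, which turns the real direction at $i$ into the imaginary one, followed by a short free evolution. By (6), the resulting trace has a positive derivative in the real direction at $i$. Since $\kappa\to0$ as $s_0\to0$, this trace is strictly increasing along $i+\varphi(s)$ for small $s_0$. Let $\mathcal I$ be its range, and let $\Gamma$ be the resulting arc parametrised by its trace. Every continuous $h$ with values in $\mathcal I$ corresponds to a continuous $\tilde h$, which proves (a). ∎

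**Proof of Theorem 2(b).** The parameters are not amplifying. Integrating (9) along a geodesic shows that two saturated states at hyperbolic distance $d$ always have traces within $3d$ of each other. By (6), we can choose such states with $3d<\eta$ whose traces differ after a short free evolution. Their images under this evolution are the required pair. ∎

**Proof of the Corollary.** Choose distinct $c_1,\dots,c_m\in\mathcal I$ and compact neighbourhoods $K_j$ of $\Gamma(c_j)$ with disjoint ranges of $u$. Apply Theorem 2(a) to a continuous $h$ that equals $c_{T(j)}$ on the range of $u$ over $K_j$. ∎

### Steering to stationary states

Label $P_\pm$ so that their rates satisfy $r_-<r_+$.

**Lemma 5.** *Under the hypothesis of Theorem 4, maps in $\mathcal P$ send any ordered pair of distinct saturated states arbitrarily close to $(P_-,P_+)$.*

*Proof.* A hyperbolic half-turn exchanges the two initial states. We may therefore relabel the populations during the construction.

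*Step 1: the equilibrium curve.* The equilibrium with rate $r$ requires the input

$$
Q_*(r)=\pi^2r^2-\frac{\Delta^2}{4\pi^2r^2}-Jg(r),
$$

where the equilibrium value of $uxr$ is

$$
g(r)=\frac{U_0r(1+\tau_fr)}{Z(r)},\qquad Z(r)=1+U_0(\tau_f+\tau_d)r+U_0\tau_f\tau_dr^2 .
$$

With $k=\Delta^2/(2\pi^2)$, differentiation gives

$$
r^3Z^2Q_*'=(2\pi^2r^4+k)Z^2-JU_0r^3(1+2\tau_fr+U_0\tau_f^2r^2).
$$

Since $Q_*(r_-)=Q_*(r_+)$, this polynomial is negative for some $r>0$, and so $J>0$. Write $Z^2=\sum d_jr^j$. Only three coefficients of the polynomial can be negative:

$$
c_3=kd_3-JU_0,\qquad c_4=kd_4+2\pi^2-2JU_0\tau_f,\qquad c_5=2\pi^2d_1-JU_0^2\tau_f^2 .
$$

We have $d_4<\tau_fd_3/2$ and $d_1>2U_0\tau_f$. Thus $c_3<0$ and $c_5<0$ together imply $c_4<0$, and the coefficients have at most two sign changes. By Descartes' rule, $Q_*$ increases up to some $r_a$, decreases on $(r_a,r_b)$, and increases afterwards.

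Define

$$
\Omega=\{(r_1,r_2):0<r_1<r_2,\ Q_*(r_1)>Q_*(r_2)\}.
$$

If $r_1<r_2$ and $Q_*(r_1)\ge Q_*(r_2)$, then $r_1<r_b$ and $r_2>r_a$. Moving $r_1$ to $r_a$, and then $r_2$ to $r_b$, preserves their order and strictly increases $Q_*(r_1)-Q_*(r_2)$. Hence the open set $\Omega$ is connected, and $(r_-,r_+)$ lies in its closure.

*Step 2: prescribing two rates.* We use $D(t)\ge\Delta$ as a second control, by Lemma 1(2). Given smooth rates $r_1(t)<r_2(t)$, let them drive the synapses, and set

$$
v_j=\frac{\dot r_j}{2r_j}-\frac{D}{2\pi r_j}.\tag{15}
$$

Both rate equations then hold. The two voltage equations hold with a common $Q$ exactly when their difference holds. For constant rates, this condition is

$$
\dot D=\frac{r_1^{-1}+r_2^{-1}}{2\pi}\,(W-D^2),\qquad
W=4\pi^2\,\frac{J(u_2x_2r_2-u_1x_1r_1)-\pi^2(r_2^2-r_1^2)}{r_1^{-2}-r_2^{-2}} .\tag{16}
$$

The construction is admissible as long as $D\ge\Delta$. At synaptic equilibrium, $W$ equals

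$$
W_*=\Delta^2+4\pi^2\,\frac{Q_*(r_1)-Q_*(r_2)}{r_1^{-2}-r_2^{-2}} .
$$

For $(r_1,r_2)\in\Omega$, the triangular system for $(\sigma_1,\sigma_2,D)$ therefore has an exponentially stable equilibrium with $D=\sqrt{W_*}>\Delta$.

Now let the rates follow a smooth path in $\Omega$ that is constant near its ends. The additional terms in (16) vanish with the speed of traversal, uniformly for bounded $D$. A system started close enough to a compact smooth path of exponentially stable equilibria tracks it as closely as desired when the path is traversed slowly enough [18]. Thus $D$ stays above $\Delta$.

Since $W_*=\Delta^2$ at $(r_-,r_+)$, Step 1 allows us to end arbitrarily close to $(P_-,P_+)$. It remains to approach the equilibrium associated with one point of $\Omega$.

*Step 3: preparing the synapses.* Choose $\rho\in(r_a,r_b)$ such that $\alpha:=\tau_f^{-1}+U_0\rho\ne\tau_d^{-1}$. Use Lemma 2 to obtain $u_1\ne u_2$, and clamp both populations at rate $\rho$. Both synaptic states converge to the equilibrium $(x_*,u_*)$. The difference $u_2-u_1$ decays as $e^{-\alpha t}$, and $q=(x_2-x_1)/(u_2-u_1)$ obeys

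$$
\dot q=-(\tau_d^{-1}+u_2\rho-\alpha)q-x_1\rho .
$$

Put $\beta=\tau_d^{-1}+u_*\rho$. Then $\beta>\alpha$, because $\tau_f\ge\tau_d$ and $u_*>U_0$. Hence $(\sigma_1,\sigma_2,q)$ converges to an exponentially stable equilibrium, and

$$
\frac{u_2x_2-u_1x_1}{u_2-u_1}=u_2q+x_1\longrightarrow x_*\,\frac{\tau_d^{-1}-\alpha}{\beta-\alpha}\ne0 .
$$

Label the populations so that eventually $u_2x_2>u_1x_1$, and stop the clamp at a late time. By stability, the synaptic pair reached has a neighbourhood $\mathcal O$ from which this inequality holds at all future times under the rate $\rho$.

Release the clamp for a short free evolution, staying in $\mathcal O$. Initially $z_1=z_2$, and

$$
\frac d{dt}(z_2-z_1)=(z_1+z_2)(z_2-z_1)+J(u_2x_2r_2-u_1x_1r_1).
$$

The forcing is positive and $\operatorname{Im}(z_1+z_2)>0$. By variation of constants, $z_2-z_1$ becomes nonzero, with an argument $\vartheta>0$ that tends to zero with the duration. Choose the duration so that $2\pi^2\rho^2\cot\vartheta>\Delta$.

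For small $\varepsilon>0$, put

$$
r_1=\rho,\qquad r_2=\rho+\varepsilon,\qquad D(0)=2\pi^2r_1r_2\cot\vartheta>\Delta .
$$

The difference of the two points $-D(0)/(2\pi r_j)+i\pi r_j$ has argument $\vartheta$ and size $O(\varepsilon)$. For small $\varepsilon$, an affine map from Lemma 1(1) therefore sends the populations to these points without changing their synapses. This is the initial condition required by (15).

*Step 4: admissibility.* Hold these two rates constant. Let $Y(t;r,\sigma)$ be the value of $uxr$ at time $t$ under the constant rate $r$, starting from $\sigma$. The condition $W>\Delta^2$ reads

$$
J\,\frac{Y(t;\rho+\varepsilon,\sigma_2)-Y(t;\rho,\sigma_1)}{\varepsilon}>2\pi^2\rho+\frac{\Delta^2}{2\pi^2\rho^3}+O(\varepsilon),\tag{17}
$$

where the right side is independent of $t$. Split the quotient as

$$
\frac{Y(t;\rho,\sigma_2)-Y(t;\rho,\sigma_1)}{\varepsilon}+\frac{Y(t;\rho+\varepsilon,\sigma_2)-Y(t;\rho,\sigma_2)}{\varepsilon}.
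$$

The first term is positive for all $t\ge0$, because $(\sigma_1,\sigma_2)\in\mathcal O$. As $\varepsilon\to0$, it tends to infinity uniformly on bounded time intervals.

The second term is an average of $\partial_rY$ over $[\rho,\rho+\varepsilon]$. At constant rate, the synaptic equations and their derivatives in $r$ form an exponentially stable triangular system. Thus $\partial_rY$ is bounded and converges to $g'(r)$ as $t\to\infty$, uniformly for $r$ near $\rho$.

Since $Q_*'(\rho)<0$, the second term ensures (17) after a time independent of small $\varepsilon$. The first term ensures (17) up to that time when $\varepsilon$ is small enough. Hence $W>\Delta^2$ for all $t\ge0$. By (16), $D(t)>\Delta$ throughout, and $(\sigma_1,\sigma_2,D)$ converges to the equilibrium associated with $(\rho,\rho+\varepsilon)\in\Omega$. Step 2 finishes the proof. ∎

**Proof of Theorem 4.** Lemma 5 applies to arbitrarily close saturated states, so the parameters are amplifying and $\Delta<\Delta_c$.

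For (a), use (14) with a function $\tilde h$ that takes two different constant values on $A_-$ and $A_+$. This sends the two groups to two distinct saturated states. Then apply Lemma 5.

For (b), necessity follows from uniqueness of solutions. For sufficiency, apply Lemma 2. The traces of the populations in $L$ and of those outside $L$ then form disjoint finite sets, and (a) applies.

For (c), choose a smooth positive $r_0(t)$ whose values and derivatives at the two ends match the initial and prescribed inhibitory states. The inhibitory equations determine $v_0(t)$ and $I_B(t)$. Equation (2) then determines the stimulus $I_S(t)$ that produces the required $Q$. The last assertion follows because the basin of an asymptotically stable equilibrium is open. ∎
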